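\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}_{\epsilon}}

\title{On Saddle Points of the Wasserstein Distributionally Robust
Mean Semi-Absolute Deviation Portfolio Model:\\
Critical Order $3/2$ and Sharp Minimax Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein distributionally robust mean-lower semi-absolute deviation
(DR-MLSAD) model is a zero-sum game between an investor and nature. Its payoff is
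not even quasi-concave in the distribution, so the usual minimax theorems do not
say whether a least favorable distribution exists. We prove that the game has a
saddle point for all data if and only if the order $p$ of the Wasserstein metric
is at least $3/2$. In that case we construct a least favorable distribution with
at most $N+m+1$ atoms, for $N$ samples and $m$ assets. For every $p<3/2$ we find
the largest possible additive and multiplicative gaps between the min--max and
max--min values. For $p=1$, the order used in the literature on this model, the
sharp ratio is $3/2$. Adding the mean return to the objective closes the gap at
all orders exactly when the resulting risk measure is coherent. Finally, for the
central deviation of order $s\le p$, minimax equality holds for all data if and
only if $p=2$, or $s=2$, or $s=1$ and $p\ge 3/2$.
\end{abstract}

\section{Introduction}\label{sec:1}

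Variance has been the reference measure of portfolio risk since Markowitz
\cite{Mar}. Konno and Yamazaki \cite{KY} replaced it by the mean absolute
deviation, which leads to a linear program, and Speranza \cite{Spe} kept only its
downside half. If the return vector $\xi$ of $m$ assets has distribution $\PP$,
the lower semi-absolute deviation of a portfolio $x$ is
\begin{equation}\label{F}
F(x,\PP)=\E_{\PP}\big[\big(\E_{\PP}[\xi^\top x]-\xi^\top x\big)_+\big].
\end{equation}

In practice $\PP$ is seen only through a sample. Wasserstein distributionally
robust optimization (DRO) \cite{EK} guards against all distributions in a ball
$\U$ around the empirical distribution. Chen et al.\ \cite{Chen} applied this idea
to the mean absolute deviation. Zhou and Liu \cite{ZL} applied it to \eqref{F}, and
studied the choice of the radius and the numerical solution of the resulting
DR-MLSAD model. Both papers use the Wasserstein metric of order one. With $\C$
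denoting the feasible portfolios, the model is the first of the two problems
\begin{equation}\label{values}
V^+=\min_{x\in\C}\ \sup_{\PP\in\U}F(x,\PP),\qquad
V^-=\sup_{\PP\in\U}\ \min_{x\in\C}F(x,\PP).
\end{equation}

We ask whether $V^+=V^-$. At a saddle point, the robust portfolio is an ordinary
optimal portfolio for one distribution in the ball, and that distribution is a
stress scenario under which no portfolio does better. If $V^-<V^+$, then no single
distribution in the ball forces the risk that the model reports.

For expected losses the question is well understood. Minimax theorems connect DRO
with Wasserstein profile inference in \cite{BKM,BMS}, and Shafiee et al.\
\cite{SADK} prove the existence of Nash equilibria for general transport costs.
Sheriff and Mohajerin Esfahani \cite{SE} compute saddle points for nonlinear risks
that are concave in $\PP$, such as the variance. Ding et al.\ \cite{Ding}
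characterize saddle points in a Wasserstein estimation problem. None of these
results covers \eqref{F}, which is not quasi-concave in $\PP$. Indeed, the uniform
distributions on $\{-3,0,6\}$ and $\{-6,0,3\}$ both have lower semi-absolute
deviation $5/3$, while their equal mixture has $3/2$. Another line of work
evaluates the worst-case risk of a \emph{fixed} position
\cite{PPW,Woz,Righi,HLM,LWW}. From it we borrow the device of combining the dual
representation of a risk measure with H\"older's inequality. A worst case for one
portfolio does not, however, give a distribution that is unfavorable to all
portfolios at once. To our knowledge, the second problem in \eqref{values} has not
been studied.

The results of this paper are the following.
\begin{itemize}
\item[1.] The DR-MLSAD game has a saddle point for all data if and only if the
Wasserstein order satisfies $p\ge 3/2$ (Theorem~\ref{thm:main}). The positive part
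holds for every ground norm and every compact convex feasible set, with an explicit
least favorable distribution. The negative part needs only two assets.

\item[2.] For each $p<3/2$ we determine the best constants in additive and
multiplicative bounds on the gap (Theorem~\ref{thm:gap}). In the setting of
\cite{ZL} they read $V^+\le V^-+\epsilon/2$ and $V^+\le\frac32V^-$, where
$\epsilon$ is the radius.

\item[3.] We place the model in two larger families. The mean--semideviation risk
measure satisfies minimax equality at all orders if and only if it is coherent
(Theorem~\ref{thm:mean}). For central deviations of order $s$ we classify all pairs
$(s,p)$ (Theorem~\ref{thm:central}). Apart from the quadratic cases $s=2$ and $p=2$,
only the absolute deviation has a minimax theorem.
\end{itemize}

Section~\ref{sec:2} reduces both problems in \eqref{values} to finite dimensions.
Section~\ref{sec:3} finds the critical order and the sharp gaps, and
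Section~\ref{sec:4} treats the two larger families. Section~\ref{sec:5} solves a
small instance by hand, and Section~\ref{sec:6} concludes. The longer proofs are in
the appendices.

\medskip
\noindent\textbf{Notation and preliminaries:}
We write $e$ for the all-ones vector, $e_i$ for the coordinate vectors, and
$\X=\{x\in\R^m\mid e^\top x=1,\ x\ge0\}$. The dual of a norm $\|\cdot\|$ on $\R^m$
is $\|\cdot\|_*$. For $b\in\R$ we put $b_+=\max(b,0)$ and
$b^{\langle u\rangle}=\operatorname{sign}(b)|b|^u$, with $0^{\langle u\rangle}=0$.
Throughout, $r\in[1,\infty]$ is the exponent conjugate to $p$, so that $p\ge3/2$
means $r\le3$.

By \emph{the minimax theorem} we mean the following case of \cite{Sion}. Let $K_1$
and $K_2$ be nonempty convex subsets of Euclidean spaces, with $K_1$ compact. If $g$
is continuous on $K_1\times K_2$, convex in its first argument and concave in its
second, then $\min_{K_1}\sup_{K_2}g=\sup_{K_2}\min_{K_1}g$. We also use Descartes'
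rule of signs for real exponents \cite{Jam}. It states that a nonzero function
$\sum_jb_jy^{u_j}$ with $u_1<\dots<u_n$ has at most as many zeros in $(0,\infty)$ as
the sequence $(b_j)$ has sign changes.

\section{Game formulation and finite-dimensional reduction}\label{sec:2}

This section fixes the game and shows that nature's choice can be reduced to a
single number $q\in[0,1]$.

\begin{definition}
For $p\in[1,\infty]$ and a ground norm $\|\cdot\|$ on $\R^m$, the Wasserstein
distance $W_p(\PP_1,\PP_2)$ is the least $L^p$ norm of $\|\xi_1-\xi_2\|$ over all
couplings of $\xi_1\sim\PP_1$ and $\xi_2\sim\PP_2$.
\end{definition}

An \emph{instance} consists of samples $\hat\xi_1,\dots,\hat\xi_N\in\R^m$, a ground
norm, a radius $\epsilon>0$ and a nonempty compact convex set $\C\subset\R^m$. Put
\[
\widehat\PP_N=\frac1N\sum_{i=1}^N\delta_{\hat\xi_i},\qquad
\hat\mu=\frac1N\sum_{i=1}^N\hat\xi_i,\qquad
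A=[\hat\mu-\hat\xi_1,\dots,\hat\mu-\hat\xi_N]^\top\in\R^{N\times m},
\]
and $\U=\{\PP\mid W_p(\PP,\widehat\PP_N)\le\epsilon\}$. As in \cite{ZL}, the support
of $\PP$ is unrestricted. The feasible set of \cite{ZL} consists of the $x\in\X$
whose worst-case mean return $\hat\mu^\top x-\epsilon\|x\|_*$ is at least a target
$\rho$. This set is compact and convex.

We call an instance \emph{standard} if the ground norm is $\ell_\infty$, as in
\cite{ZL}, and $\C=\X$. Then $\|x\|_*=1$ on $\C$. Adding a large constant to all
returns makes the target constraint redundant and does not change $V^+-V^-$. Hence
our counterexamples remain valid when that constraint is present.

We treat \eqref{F} together with its mean--risk versions
\[
F_a(x,\PP)=F(x,\PP)-a\,\E_{\PP}[\xi^\top x],\qquad a\ge0.
\]
For any payoff, $V^\pm$ are defined as in \eqref{values}, and $V^-\le V^+$. A saddle
point exists exactly when the two values agree and both are attained.

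The key object is the $L^r$ norm of a shifted Bernoulli variable,
\begin{equation}\label{c}
c(q)=\big(q|a+1-q|^r+(1-q)|a-q|^r\big)^{1/r},\qquad q\in[0,1].
\end{equation}
For $r=\infty$ we set $c(q)=\max(|a+1-q|,|a-q|)$ on all of $[0,1]$, so $c$ is always
continuous. For $w\in[0,1]^N$ let $q(w)=e^\top w/N$, and define
\begin{align*}
\Psi(x,w)&=-a\hat\mu^\top x+\tfrac1Nw^\top Ax+\epsilon\,c(q(w))\|x\|_*,\\
L_x(q)&=\max\big\{\tfrac1Nw^\top Ax\ \big|\ w\in[0,1]^N,\ q(w)=q\big\},\\
\Phi(x,q)&=-a\hat\mu^\top x+L_x(q)+\epsilon\,c(q)\|x\|_*.
\end{align*}
The function $L_x(q)$ is the weighted mean deviation from a quantile of Ogryczak and
Ruszczy\'nski \cite{OR}. It is continuous, convex in $x$ and concave in $q$. Since
$e^\top A=0$, we have $L_x(0)=L_x(1)=0$.

\begin{theorem}\label{thm:red}
Let $a\ge0$ and $p\in[1,\infty]$. For every instance,
$\sup_{\PP\in\U}F_a(x,\PP)=\max_w\Psi(x,w)$, and
\begin{align*}
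V^+&=\min_{x\in\C}\max_{w\in[0,1]^N}\Psi(x,w)=\min_{x\in\C}\max_{q\in[0,1]}\Phi(x,q),\\
V^-&=\max_{w\in[0,1]^N}\min_{x\in\C}\Psi(x,w)=\max_{q\in[0,1]}\min_{x\in\C}\Phi(x,q).
\end{align*}
If $p>1$, then $V^-$ is attained by the following distribution, which has at most
$N+m+1$ atoms:
\begin{equation}\label{lfd}
\PP^\star=\frac1N\sum_{i=1}^N\Big(w_i\,\delta_{\hat\xi_i-\epsilon d_1v}
+(1-w_i)\,\delta_{\hat\xi_i-\epsilon d_0v}\Big),\qquad
d_j=\Big(\frac{a+j-q}{c(q)}\Big)^{\langle r-1\rangle}.
\end{equation}
Here $w$ is a maximizer of $\min_x\Psi(x,w)$ with at most $m+1$ fractional entries,
$q=q(w)$, and $v$ maximizes
$\min_{x\in\C}\big(-a\hat\mu+\frac1NA^\top w+\epsilon c(q)v\big)^\top x$ over
$\|v\|\le1$. If $c(q)=0$, we take $d_0=d_1=0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

At order one, both values are expressed through the two convex functions
\[
f_-(x)=\epsilon\|x\|_*+\frac1N\sum_{i=1}^N\big((Ax)_i-\epsilon\|x\|_*\big)_+,\qquad
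f_+(x)=\frac1N\sum_{i=1}^N\big((Ax)_i+\epsilon\|x\|_*\big)_+.
\]

\begin{corollary}\label{cor:one}
For $a=0$ and $p=1$ we have $\sup_{\PP\in\U}F(x,\PP)=\max\{f_-(x),f_+(x)\}$ and
\[
V^-=\max\Big\{\min_{x\in\C}f_-(x),\ \min_{x\in\C}f_+(x)\Big\}.
\]
\end{corollary}
\begin{proof}
Here $c(q)=\max(1-q,q)$. Let $\Psi_-$ and $\Psi_+$ be $\Psi$ with $c(q)$ replaced by
$1-q$ and by $q$. Then $\Psi=\max(\Psi_-,\Psi_+)$, and maximizing coordinatewise
gives $\max_w\Psi_\pm=f_\pm$. For fixed $w$, one of $\Psi_\pm$ dominates the other at
every $x$, so $\min_x\Psi=\max_\pm\min_x\Psi_\pm$. Each $\Psi_\pm$ is affine in $w$,
so the minimax theorem gives $\max_w\min_x\Psi_\pm=\min_xf_\pm$.
\end{proof}

\begin{remark}\label{rem:source}
Chen et al.\ \cite{Chen} already reduce the order-one model to two linear programs,
and we claim no novelty for the first identity of Corollary~\ref{cor:one}. The
objective in \cite[Theorem~1]{ZL} is $f_-$ alone, and it can lie strictly below the
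worst case. For one asset with sample returns $(4,-2,-2)$ and $\epsilon=1$, we have
$f_-=5/3$, whereas moving the first sample to $7$ gives semi-deviation $2$. By
Corollary~\ref{cor:one}, minimizing $f_-$ solves one of the two branches of
\emph{nature's} problem. None of our proofs uses \cite[Theorem~1]{ZL}.
\end{remark}

\section{Choice of Wasserstein order $p$}\label{sec:3}

We first show that the shape of $c$ decides whether a gap can occur. We then
determine this shape for the DR-MLSAD model.

\subsection{A criterion for minimax equality}

Let $\bar c$ be the least concave majorant of $c$ on $[0,1]$, which is continuous.
Let $\bar\Phi$ be $\Phi$ with $c$ replaced by $\bar c$.

Our lower bounds use two assets of opposite skewness. For $q_0\in(0,1)$ and $N\ge2$,
take $\hat\mu=0$ and let $A$ have the columns
\begin{equation}\label{assets}
A_1=\frac{e-Ne_1}{q_0},\qquad A_2=\frac{Ne_N-e}{1-q_0}.
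\end{equation}
The first asset has one large gain and the second has one large loss. With $q=q(w)$,
\begin{equation}\label{tent}
\frac{w^\top A_1}{N}=\frac{q-w_1}{q_0}\le\frac q{q_0},\qquad
\frac{w^\top A_2}{N}=\frac{w_N-q}{1-q_0}\le\frac{1-q}{1-q_0}.
\end{equation}
For each $q\in[1/N,1-1/N]$ there is a vector $w^q\in[0,1]^N$ with $q(w^q)=q$,
$w^q_1=0$ and $w^q_N=1$. It gives equality in both parts of \eqref{tent}.

\begin{theorem}\label{thm:crit}
Fix $a\ge0$ and $p\in[1,\infty]$. Every instance satisfies
\[
V^+-V^-\le\max_{q\in[0,1]}\big(\bar c(q)-c(q)\big)\cdot\epsilon\max_{x\in\C}\|x\|_*.
\]
The constant $\max(\bar c-c)$ cannot be lowered, even for standard instances with two
assets. In particular, $V^+=V^-$ for all instances if and only if $c$ is concave.
\end{theorem}
\begin{proof}
The function $\bar\Phi\ge\Phi$ is convex in $x$ and concave in $q$. By
Theorem~\ref{thm:red} and the minimax theorem, there is $\bar q\in[0,1]$ with
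\begin{equation}\label{relax}
V^+\le\min_{x\in\C}\max_{q}\bar\Phi(x,q)=\min_{x\in\C}\bar\Phi(x,\bar q).
\end{equation}
Since $\min_x\Phi(x,\bar q)\le V^-$, the bound follows.

For sharpness, fix $q_0\in(0,1)$ and consider the standard instance \eqref{assets}.
The function $c$ is bounded, and it is Lipschitz near $q_0$ because $c(q_0)>0$. So
there is $K>0$ with $c(q)\le c(q_0)+K|q-q_0|$ on $[0,1]$. Let $\epsilon\le1/K$.
Testing $\Psi$ at the two vertices of $\X$ and using \eqref{tent}, we get
\[
V^-\le\max_q\Big\{\min\Big(\frac q{q_0},\frac{1-q}{1-q_0}\Big)+\epsilon c(q)\Big\}
\le\max_q\big\{1-|q-q_0|+\epsilon c(q)\big\}=1+\epsilon c(q_0).
\]
Now let $q_0=\beta q_1+(1-\beta)q_2$ with $\beta\in[0,1]$ and
$q_1,q_2\in[1/N,1-1/N]$. For every $x\in\X$,
\[
\beta\Psi(x,w^{q_1})+(1-\beta)\Psi(x,w^{q_2})
=1+\epsilon\big(\beta c(q_1)+(1-\beta)c(q_2)\big),
\]
so $V^+$ is at least the right-hand side. By continuity of $c$, the best such bound
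tends to $1+\epsilon\bar c(q_0)$ as $N\to\infty$. Taking the supremum over
$q_0\in(0,1)$ proves sharpness.
\end{proof}

\subsection{The critical order}

In the rest of this section $a=0$. Then $c(q)=c(1-q)$ and $c(1/2)=1/2$. Put
\[
\kappa_p=\max_{q\in[0,1]}\big(q(1-q)^r+(1-q)q^r\big)^{1/r}\quad(p>1),\qquad \kappa_1=1,
\]
so that $\kappa_p=\max c$. This maximum is familiar as the best bound on absolute
central moments of $[0,1]$-valued variables; see, e.g., \cite{EFWZ}. We need the
shape of the whole function.

\begin{lemma}\label{lem:shape}
If $p\ge3/2$, then $c$ is concave. If $p<3/2$, there is $q_*\in[0,1/2)$ such that $c$
is concave and increasing on $[0,q_*]$ and strictly decreasing on $[q_*,1/2]$. In the
latter case $\kappa_p=c(q_*)>1/2$, and $\bar c$ equals $\kappa_p$ on $[q_*,1-q_*]$ and
equals $c$ elsewhere.
\end{lemma}
\begin{proof}
For $r=1$ we have $c(q)=2q(1-q)$. For $r=\infty$ we have $c(q)=\max(q,1-q)$, and we
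take $q_*=0$. For $1<r\le2$, write
\[
c(q)=\big[q(1-q)\big]^{1/r}
\Big[\big(q^{r-1}+(1-q)^{r-1}\big)^{1/(r-1)}\Big]^{1-1/r}.
\]
Both brackets are concave, the second by the reverse Minkowski inequality. A weighted
geometric mean of nonnegative concave functions is concave.

For $2<r<\infty$, let $M=c^r$ and $y=q/(1-q)$. Differentiation gives
$M''(q)=r(1-q)^{r-1}Q(y)$, where
\begin{align*}
Q(y)&=-2+(r-1)y+(r-1)y^{r-2}-2y^{r-1}\\
&=-2(1-y)(1-y^{r-2})+(r-3)(y+y^{r-2}).
\end{align*}
If $r\le3$, the second line shows that $Q\le0$. Then $M$, and hence $c=M^{1/r}$, is
concave.

If $r>3$, the first line and Descartes' rule show that $Q$ has at most two positive
zeros. Since $Q(0)<0<Q(1)$ and $Q(y)\to-\infty$ as $y\to\infty$, exactly one zero lies
in $(0,1)$. Thus, for some $\tilde q\in(0,1/2)$, the derivative $M'$ strictly decreases
on $[0,\tilde q]$ and strictly increases on $[\tilde q,1/2]$. As $M'(0)=1$ and
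$M'(1/2)=0$, there is $q_*\in(0,\tilde q)$ with $M'>0$ on $[0,q_*)$ and $M'<0$ on
$(q_*,1/2)$. On $[0,q_*]$ the function $M$ is concave, and so is $c$. The description
of $\bar c$ follows by symmetry.
\end{proof}

\begin{theorem}\label{thm:main}
If $p\ge3/2$, then every instance of the DR-MLSAD game has a saddle point. More
precisely, every robust optimal portfolio $x^\star$ and the distribution $\PP^\star$ in
\eqref{lfd} satisfy
\[
F(x^\star,\PP)\le F(x^\star,\PP^\star)\le F(x,\PP^\star)
\qquad\text{for all }x\in\C,\ \PP\in\U.
\]
If $1\le p<3/2$, there is a standard instance with two assets for which $V^-<V^+$.
\end{theorem}
\begin{proof}
For $p\ge3/2$, Lemma~\ref{lem:shape} and Theorem~\ref{thm:crit} give $V^+=V^-$. By
Theorem~\ref{thm:red}, both values are attained, and
$F(x^\star,\PP)\le V^+=V^-\le F(x,\PP^\star)$ for all $x$ and $\PP$. For $p<3/2$,
Lemma~\ref{lem:shape} gives $\max(\bar c-c)=\kappa_p-1/2>0$, and the sharpness part of
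Theorem~\ref{thm:crit} applies.
\end{proof}

Since $\Psi$ depends continuously on the samples, a strict gap persists under small
perturbations of the data.

\subsection{Sharp gaps below the critical order}

Let $p<3/2$. By Lemma~\ref{lem:shape}, the function
$\theta\mapsto c(\theta/2)-\kappa_p\theta$ is strictly decreasing on $[2q_*,1]$,
positive at $2q_*$ and negative at $1$. Let $\theta_p\in(2q_*,1)$ be its zero:
\begin{equation}\label{theta}
c(\theta_p/2)=\kappa_p\theta_p.
\end{equation}
For $p=1$ this gives $\theta_1=2/3$.

\begin{theorem}\label{thm:gap}
Let $1\le p<3/2$. Every instance of the DR-MLSAD game satisfies
\[
V^+-V^-\le\Big(\kappa_p-\frac12\Big)\,\epsilon\max_{x\in\C}\|x\|_*
\qquad\text{and}\qquad V^+\le\theta_p^{-1}V^-.
\]
The first constant is best possible for standard instances with two assets. The second
is best possible for instances with three assets, $\C=\X$ and a weighted $\ell_\infty$
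norm. For $p=1$, the constant $\theta_1^{-1}=3/2$ is already best possible for standard
instances with two assets.
\end{theorem}
\begin{proof}
The additive statements follow from Theorem~\ref{thm:crit} and Lemma~\ref{lem:shape}.
Write $\theta=\theta_p$ and $\kappa=\kappa_p$, take $\bar q$ from \eqref{relax}, and
suppose first that $\bar q\le1/2$. Concavity and $L_x(0)=0$ give
$L_x(\theta\bar q)\ge\theta L_x(\bar q)$. We claim that also
\[
c(\theta\bar q)\ge\theta\,\bar c(\bar q).
\]
If $\theta\bar q\le q_*$, then $c(\theta\bar q)=\bar c(\theta\bar q)$, and the claim
follows from the concavity of $\bar c$ and $\bar c(0)\ge0$. Otherwise
$q_*<\theta\bar q\le\theta/2$, and \eqref{theta} gives
$c(\theta\bar q)\ge c(\theta/2)=\theta\kappa\ge\theta\bar c(\bar q)$. Therefore
\[
V^-\ge\min_x\Phi(x,\theta\bar q)\ge\theta\min_x\bar\Phi(x,\bar q)\ge\theta V^+.
\]
If $\bar q>1/2$, the same argument works at the point $1-\theta(1-\bar q)$, by
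$L_x(1)=0$ and the symmetry of $c$.

For sharpness, take \eqref{assets} with $q_0=1/2$ and add a third asset with $A_3=0$.
Let $\epsilon=1$ and $\eta>0$, and choose the weighted $\ell_\infty$ norm whose dual is
$\|x\|_*=\eta|x_1|+\eta|x_2|+|x_3|/\kappa$. Testing at the three vertices of $\X$ gives
\[
V^-\le\max_{0\le q\le1/2}\min\big\{2q+\eta\kappa,\ c(q)/\kappa\big\}\le\theta+\eta\kappa,
\]
where we use the first term for $q\le\theta/2$ and the second for $q\ge\theta/2$. Let
$q_N=\max(q_*,1/N)$. Averaging $\Psi(x,\cdot)$ over $w^{q_N}$ and $w^{1-q_N}$ gives
\[
V^+\ge\min_{x\in\X}\big\{x_1+x_2+x_3\,c(q_N)/\kappa\big\}=c(q_N)/\kappa.
\]
As $N\to\infty$ and $\eta\to0$, the ratio of these bounds tends to $1/\theta$.

Finally, let $p=1$ and take the standard instance \eqref{assets} with $q_0=1/2$ and
$\epsilon=2$. Then $V^-\le\max_q\{2\min(q,1-q)+2\max(q,1-q)\}=2$. Averaging over
$w^{1/N}$ and $w^{1-1/N}$ gives $V^+\ge3-2/N$.
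\end{proof}

\section{Minimax equality for related portfolio models}\label{sec:4}

We now vary the payoff in two directions: the weight on the mean return, and the order
of the deviation.

\subsection{The mean--semideviation model}

For $a>0$, the payoff $F_a/a$ is the mean--semideviation
$-\E X+\lambda\E(\E X-X)_+$ of $X=\xi^\top x$, with $\lambda=1/a$. This risk measure is
coherent exactly when $\lambda\le1$; see \cite{RS}. The same threshold governs the game.

\begin{theorem}\label{thm:mean}
Let $a\ge0$. The game with payoff $F_a$ satisfies $V^+=V^-$ for all instances and all
$p\in[1,\infty]$ if and only if $a\ge1$. If $0<a<1$, then for every $p>2$ some standard
instance with two assets has $V^-<V^+$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

For $a\ge1$ and $p=1$ we have $c(q)=a+1-q$, and Theorem~\ref{thm:red} gives
\[
\sup_{\PP\in\U}F_a(x,\PP)=f_-(x)-a\big(\hat\mu^\top x-\epsilon\|x\|_*\big).
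\]
Thus the function $f_-$ of \cite{ZL} is the exact risk term when one adversary acts on
both the mean and the semi-deviation in a coherent objective.

\subsection{Central deviations of higher order}

For $1\le s<\infty$ consider the payoff
\[
F^{(s)}(x,\PP)=\Big(\E_{\PP}\big|\xi^\top x-\E_{\PP}[\xi^\top x]\big|^s\Big)^{1/s}.
\]
Then $F^{(1)}=2F$ is the mean absolute deviation and $F^{(2)}$ is the standard
deviation. We assume $p\ge s$, so that the worst case is finite.

\begin{theorem}\label{thm:central}
Let $1\le s<\infty$ and $s\le p\le\infty$. The game with payoff $F^{(s)}$ satisfies
$V^+=V^-$ for all instances if and only if
\[
s=2,\qquad\text{or}\qquad p=2,\qquad\text{or}\qquad s=1\ \text{and}\ p\ge3/2.
\]
For every other pair with $s>1$, there is a fixed sample with $N\le5$ and $m\le6$ whose
standard instance has $V^-<V^+$ for all sufficiently small $\epsilon>0$.
\end{theorem}
\begin{proof}
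See Appendix~\ref{app:C}.
\end{proof}

The case $s=2$ reflects the concavity of the variance in $\PP$ and is essentially known
\cite{SE}. The case $p=2$ has an equally short proof. The main content of
Theorem~\ref{thm:central} is that Theorem~\ref{thm:main} is exceptional. For $p\ge3/2$
with $p\ne2$, minimax equality holds at $s=1$ and fails at every $s$ slightly larger
than $1$.

\section{A worked example}\label{sec:5}

Take the standard instance with $a=0$, $\epsilon=1$ and
\[
\hat\xi_1=(4,2)^\top,\qquad\hat\xi_2=(-2,2)^\top,\qquad\hat\xi_3=(-2,-4)^\top.
\]
This is \eqref{assets} with $N=3$ and $q_0=1/2$. From \eqref{tent} and
$c(q)\le\max(q,1-q)$ we get $V^-\le3/2$, and $w=(0,1/2,1)^\top$ gives equality. So
$V^-=3/2$ at every order. This value is attained by adding $e$ to the first sample,
subtracting $e$ from the third, and splitting the second equally between
$\hat\xi_2\pm e$.

The worst-case risk is convex in $x$ and unchanged when $x_1$ and $x_2$ are exchanged.
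Hence $x^\star=(1/2,1/2)^\top$ is a robust optimal portfolio, and
$L_{x^\star}(q)=\min\{3q,1,3(1-q)\}$. If $0<q<q'\le1/2$ and $B$ is a Bernoulli variable
with mean $q'$, then $c(q)\le\|B-q\|_{L^r}\le c(q')+q'-q$. So $3q+c(q)$ increases on
$[0,1/3]$, and
\[
V^+=1+\max_{1/3\le q\le1/2}c(q).
\]
Table~\ref{tab} lists these values with the constants of Theorem~\ref{thm:gap}. For
$p=4/3$ it uses $c(q)^4=u(1-3u)$ with $u=q(1-q)$, so that $\theta_p/2$ solves
$13q^3-18q^2+12q-3=0$.

\begin{table}[ht]
\centering
\caption{Sharp constants over all instances, and the two values in the example}
\label{tab}
\begin{tabular}{ccccc}
\toprule
$p$ & additive constant & multiplicative constant & $V^-$ & $V^+$\\
\midrule
$1$ & $1/2$ & $3/2$ & $3/2$ & $5/3$\\
$4/3$ & $12^{-1/4}-1/2\approx0.037$ & $\approx1.072$ & $3/2$ & $1+(2/27)^{1/4}\approx1.522$\\
$\ge3/2$ & $0$ & $1$ & $3/2$ & $3/2$\\
\bottomrule
\end{tabular}
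\end{table}

For $p=1$, minimizing $f_-$ alone selects $x=(3/4,1/4)^\top$ with value $3/2$. The true
worst-case risk of this portfolio is $f_+(x)=11/6$, which exceeds the robust optimum
$5/3$. So the branch discussed in Remark~\ref{rem:source} affects the portfolio as well
as the value.

\section{Conclusion}\label{sec:6}

The order of the Wasserstein metric decides whether the DR-MLSAD game always has an
equilibrium. It does for $p\ge3/2$, although the payoff is not quasi-concave in the
distribution. For $p<3/2$ it need not, and we have found the largest possible gaps.
An investor who wants the robust portfolio to be optimal for a single plausible market
can use an order $p\ge3/2$, or a coherent mean--semideviation objective with any order
$p>1$. Our reduction moves samples freely along one direction, so it does not cover
support constraints on the returns.

\appendix

\section{Proof of Theorem \ref{thm:red}}\label{app:A}

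Let $\Omega=\{1,\dots,N\}\times(0,1)$ carry the uniform probability measure, and put
$\hat\xi(i,u)=\hat\xi_i$. We write $\E$ for the expectation on $\Omega$ and $\E_i$ for
the conditional expectation given the first coordinate $i$.

A distribution lies in $\U$ if and only if it is the law of $\hat\xi+\Delta$ for a
random vector $\Delta$ on $\Omega$ such that $\|\Delta\|$ has $L^p$ norm at most
$\epsilon$. To obtain $\Delta$, disintegrate an optimal coupling over the $N$ samples
and realize each conditional law as an image of Lebesgue measure on $(0,1)$.

All our payoffs have the form
\begin{equation}\label{dual}
H\big(x,\operatorname{law}(\xi)\big)=\sup_{Z\in\Z}\ -\E[Z\,\xi^\top x]
\end{equation}
for a nonempty bounded convex set $\Z\subset L^r(\Omega)$; compare \cite{RS}. For $F_a$
we can take $\Z=\{a+S-\E S\mid0\le S\le1\}$, because
$\E(\E X-X)_+=\max_S\E[S(\E X-X)]$. Define
\[
G(x,Z)=-\E[Z\,\hat\xi^\top x]+\epsilon\|Z\|_{L^r}\|x\|_*.
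\]
The first identity below is in essence known \cite{PPW,Woz,Righi}. The second is its
counterpart for nature's problem.

\begin{proposition}\label{prop:red}
For a payoff of the form \eqref{dual},
\[
\sup_{\PP\in\U}H(x,\PP)=\sup_{Z\in\Z}G(x,Z),\qquad
\sup_{\PP\in\U}\min_{x\in\C}H(x,\PP)=\sup_{Z\in\Z}\min_{x\in\C}G(x,Z).
\]
\end{proposition}
\begin{proof}
The first identity is the second one with $\C=\{x\}$. Let $\PP\in\U$ be the law of
$\xi=\hat\xi+\Delta$. The set $\{-\E[Z\xi]\mid Z\in\Z\}\subset\R^m$ is convex. The
minimax theorem and H\"older's inequality give
\[
\min_{x\in\C}H(x,\PP)=\sup_{Z\in\Z}\min_{x\in\C}\ -\E[Z\xi]^\top x
\le\sup_{Z\in\Z}\min_{x\in\C}G(x,Z).
\]
Conversely, fix $Z\in\Z$. Since $\|x\|_*=\max_{\|v\|\le1}v^\top x$, the minimax theorem
provides $v$ with $\|v\|\le1$ and
\[
\min_{x\in\C}G(x,Z)=\min_{x\in\C}\big(-\E[Z\hat\xi]+\epsilon\|Z\|_{L^r}v\big)^\top x.
\]
For a scalar random variable $D$ with $\|D\|_{L^p}\le1$, the law $\PP_D$ of
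$\hat\xi-\epsilon Dv$ lies in $\U$, and
\begin{equation}\label{PD}
H(x,\PP_D)\ge\big(-\E[Z\hat\xi]+\epsilon\E[ZD]\,v\big)^\top x\qquad\text{for all }x.
\end{equation}
We can bring $\E[ZD]$ arbitrarily close to $\|Z\|_{L^r}$. As $\C$ is bounded, this
proves the reverse inequality.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:red}.}
Let $Z=a+S-\E S$ with $0\le S\le1$, and put $w_i=\E_iS$ and $q=q(w)=\E S$. Then
\[
-\E[Z\,\hat\xi^\top x]=-a\hat\mu^\top x+\tfrac1Nw^\top Ax.
\]
For $r<\infty$, convexity gives $|a+S-q|^r\le S|a+1-q|^r+(1-S)|a-q|^r$, so
$\|Z\|_{L^r}\le c(q)$. For $r=\infty$ this bound is immediate. Hence
$G(\cdot,Z)\le\Psi(\cdot,w)$.

Conversely, given $w$, let $S_w(i,u)=\mathbf 1\{u\le w_i\}$ and $Z_w=a+S_w-q(w)$. Then
$G(\cdot,Z_w)=\Psi(\cdot,w)$, except possibly when $r=\infty$ and $w\in\{0,e\}$. These
two points affect no supremum, because $\Psi$ is continuous and $\C$ is compact.
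Proposition~\ref{prop:red} now gives all the formulas involving $\Psi$.

The formula for $V^+$ in terms of $\Phi$ holds by definition of $L_x$. On each slice
$\{w\mid q(w)=q\}$, the function $\Psi$ is affine in $w$ and convex in $x$. So the
minimax theorem gives $\max_{q(w)=q}\min_x\Psi(x,w)=\min_x\Phi(x,q)$, which proves the
formula for $V^-$.

Finally, $\Psi(\cdot,w)$ depends on $w$ only through $(A^\top w,e^\top w)\in\R^{m+1}$.
Given a maximizer of $\min_x\Psi$, replace it by a vertex $w$ of the polytope of points
in $[0,1]^N$ with the same image. Such a vertex has at most $m+1$ fractional entries.
If $p>1$, put $D=(Z_w/c(q))^{\langle r-1\rangle}$, or $D=0$ when $c(q)=0$. Then
$\|D\|_{L^p}\le1$ and $\E[Z_wD]=c(q)$. The law $\PP_D$ is \eqref{lfd}, and \eqref{PD}
gives $\min_xF_a(x,\PP_D)\ge\min_x\Psi(x,w)=V^-$. \qed

\section{Proof of Theorem \ref{thm:mean}}\label{app:B}

By Theorem~\ref{thm:crit}, we only need to decide when the function $c$ in \eqref{c}
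is concave. For $a=0$ concavity fails when $p<3/2$, by Lemma~\ref{lem:shape}.

Let $0<a<1$ and $p>2$, so that $1\le r<2$. Put $M=c^r$. For some constant $b$, as
$h\downarrow0$,
\[
M(a\pm h)=a\pm bh+(1-a)h^r+O(h^2).
\]
Applying the function $u\mapsto u^{1/r}$, which is smooth at $u=a$, we obtain
\[
c(a+h)+c(a-h)-2c(a)=\tfrac2r\,a^{1/r-1}(1-a)h^r+O(h^2).
\]
This is positive for small $h$, so $c$ is not concave.

Now let $a\ge1$. For $r=1$ we have $c\equiv a$, and for $r=\infty$ we have
$c(q)=a+1-q$. Let $1<r<\infty$ and $q\in(0,1)$, and put
\[
\alpha=a+1-q,\quad\beta=a-q,\quad k=r-1,\quad
I=\frac{\alpha^r-\beta^r}{r},\quad J_u=q\alpha^u+(1-q)\beta^u.
\]
Then $M=J_r$, $M'=r(I-J_k)$ and $M''=r\big(kJ_{k-1}-2(\alpha^k-\beta^k)\big)$. Since
$\alpha-\beta=1$, expanding the products gives
\[
J_rJ_{k-1}-J_k^2=q(1-q)(\alpha\beta)^{k-1},\qquad
rIJ_k-J_r(\alpha^k-\beta^k)=(\alpha\beta)^k.
\]
Therefore $c''$ has the sign of
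\[
R:=\frac{MM''}{r}-k\Big(\frac{M'}{r}\Big)^2
=2(\alpha\beta)^k+kq(1-q)(\alpha\beta)^{k-1}-kI^2-2IJ_k.
\]
Let $g=(\alpha\beta)^{k/2}$ and $\ell=\log(\alpha/\beta)$. The arithmetic--geometric
mean inequality and Jensen's inequality give
\begin{align*}
I&=\int_0^1\big(u\alpha+(1-u)\beta\big)^k\,du
\ge\int_0^1\big(\alpha^u\beta^{1-u}\big)^k\,du\ge g,\\
J_k&\ge\big(\alpha^q\beta^{1-q}\big)^k=g\exp\big(k(q-\tfrac12)\ell\big)
\ge g\big(1+k(q-\tfrac12)\ell\big).
\end{align*}
Using first $IJ_k\ge gJ_k$ and then the bound on $J_k$, we get
\[
R\le kg^2\Big[\frac{q(1-q)}{\alpha\beta}-1+(1-2q)\ell\Big].
\]
Because $a\ge1$, we have $\alpha\ge1$ and $\beta\ge1-q$. Hence
$q(1-q)/(\alpha\beta)\le q$ and $0<\ell\le1/\beta\le1/(1-q)$. For $q\ge1/2$ the bracket
is at most $q-1<0$. For $q<1/2$ it is at most
\[
q-1+\frac{1-2q}{1-q}=-\frac{q^2}{1-q}<0.
\]
Thus $c$ is concave. \qed

\section{Proof of Theorem \ref{thm:central}}\label{app:C}

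The case $s=1$ is Theorem~\ref{thm:main}. Let $s>1$ and $t=s/(s-1)$, so that
$1\le r\le t<\infty$ and $t>1$. The payoff $F^{(s)}$ has the form \eqref{dual} with
\[
\Z=\{Y-\E Y\mid\|Y\|_{L^t}\le1\}.
\]
By Proposition~\ref{prop:red}, $V^+=\min_x\sup_ZG$ and $V^-=\sup_Z\min_xG$.

\medskip\noindent\emph{Step 1: the cases $s=2$ and $p=2$.}
Let $Z_j=Y_j-\E Y_j$ with $\|Y_j\|_{L^t}\le1$ for $j=1,2$, and let $\beta\in(0,1)$. If
$t=2$, we may assume $\E Y_j=0$, since centering does not increase the $L^2$ norm. Put
$Y(i,u)=Y_1(i,u/\beta)$ for $u<\beta$ and $Y(i,u)=Y_2(i,(u-\beta)/(1-\beta))$ for
$u>\beta$. Then $Z=Y-\E Y$ lies in $\Z$, and
$\E_iZ=\beta\E_iZ_1+(1-\beta)\E_iZ_2$ for all $i$. Moreover,
\[
\E|Z|^r\ge\beta\E|Z_1|^r+(1-\beta)\E|Z_2|^r.
\]
For $t=2$ this is an equality, and for $r=2$ it is the concavity of the variance under
mixing. Taking $r$-th roots gives
$\|Z\|_{L^r}\ge\beta\|Z_1\|_{L^r}+(1-\beta)\|Z_2\|_{L^r}$. Hence the set
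\[
\big\{(-\E[Z\hat\xi],\sigma)\ \big|\ Z\in\Z,\ 0\le\sigma\le\|Z\|_{L^r}\big\}\subset\R^{m+1}
\]
is convex. The minimax theorem, applied to $g^\top x+\epsilon\sigma\|x\|_*$ with
$(g,\sigma)$ in this set, gives $V^+=V^-$.

\medskip\noindent\emph{Step 2: the instance in the remaining cases.}
Suppose $r\ne2$ and $t\ne2$. There are three cases, and to each we attach two exponents:
\[
\begin{array}{llll}
\text{(I)}& 2<r\le t, & \vartheta_0=2/t, & \vartheta_1=r/t;\\
\text{(II)}& r\le t<2, & \vartheta_0=r/2, & \vartheta_1=r/t;\\
\text{(III)}& r<2<t, & \vartheta_0=r/t, & \vartheta_1=\min(2/t,\,r/2).
\end{array}
\]
In all cases $\vartheta_0=\min(r,2)/\max(t,2)$ and $\vartheta_0<\vartheta_1\le1$.

We identify vectors in $\R^N$ with random variables that depend only on $i$. In cases
(I) and (II), let $N=3$ and let $y$ be a positive multiple of $(0,1,-1)$. In case
(III), let $N=5$ and let $y$ be a positive multiple of $(0,\gamma,1,1,4\gamma-2)$, where
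$\gamma\in(0,1/2)$ solves
\[
(2-4\gamma)^{t-1}=2+\gamma^{t-1}.
\]
Such a $\gamma$ exists by the intermediate value theorem, since $2^{t-1}>2$. Normalize
$y$ by $\E|y|^t=1$, and put $X=y^{\langle t-1\rangle}$ and $z=y-\E y$. Then
\[
\E X=0,\qquad\|X\|_{L^s}=1,\qquad\E[Xz]=\E[Xy]=1.
\]
The only zero entry of $y$ is $y_1$. The only zero entry of $z$ is $z_1$ in cases (I)
and (II), and $z_2$ in case (III).

Let $U_1,\dots,U_{N-2}$ be a basis of $\{U\in\R^N\mid\E U=\E[Uz]=0\}$. Together with $e$
and $X$, these vectors form a basis of $\R^N$. Consider the standard instance whose
$m=2(N-2)$ assets have the sample returns $-(X\pm U_j)$. For $x\in\X$,
\[
G(x,Z)=\E[Z(X+U_x)]+\epsilon\|Z\|_{L^r},
\]
where $U_x$ ranges over the convex hull of the vectors $\pm U_j$. Below, $C$ and $C_j$
are positive constants that do not depend on $\epsilon$, $\tau$ or $Z$, and $C$ may
change from line to line.

\medskip\noindent\emph{Step 3: a lower bound on $V^+$.}
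Let $k=\max(t,2)$, $l=\min(r,2)$ and $h=e_1-e/N$, and let $\tau>0$ be small. If $t>2$,
put $Y^\pm=y\pm\tau e_1$, so that $\E|Y^\pm|^t=1+\tau^t/N$. If $t<2$, put
$Y^\pm=y\pm\tau(e_1-e)$. Then the first entry stays zero, and the first-order term
vanishes because $\E X=0$ and $X_1=0$, so $\E|Y^\pm|^t=1+O(\tau^2)$. In both cases
$Y^\pm-\E Y^\pm=z\pm\tau h$, and hence
\[
Z^\pm=\frac{z\pm\tau h}{1+C_1\tau^k}\in\Z.
\]
Next we show that
\begin{equation}\label{gain}
\tfrac12\big(\|z+\tau h\|_{L^r}+\|z-\tau h\|_{L^r}\big)\ge\|z\|_{L^r}+C_2\tau^l.
\end{equation}
If $r<2$, let $j$ be the index with $z_j=0$. For some constant $b$,
\[
\E|z\pm\tau h|^r=\E|z|^r\pm b\tau+|h_j|^r\tau^r/N+O(\tau^2).
\]
Since $h_j\ne0$, taking $r$-th roots and averaging gives \eqref{gain}. If $r>2$, we are
in case (I), and
\[
\E|z\pm\tau h|^r\ge\tfrac13\big[(y_2+\tau/3)^r+(y_2-\tau/3)^r\big]\ge\E|z|^r+\tau^2/C,
\]
which again gives \eqref{gain}.

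Now average $G(x,Z^+)$ and $G(x,Z^-)$, and use $\E[z(X+U_x)]=1$. For $\epsilon\le1$,
\[
V^+\ge\frac{1+\epsilon\|z\|_{L^r}+C_2\epsilon\tau^l}{1+C_1\tau^k}
\ge1+\epsilon\|z\|_{L^r}+C_2\epsilon\tau^l-C_3\tau^k.
\]
Choosing $\tau^{k-l}=C_2\epsilon/(2C_3)$, we obtain for all small $\epsilon$
\begin{equation}\label{upper}
V^+\ge1+\epsilon\|z\|_{L^r}+C_4\,\epsilon^{1/(1-\vartheta_0)}.
\end{equation}

\medskip\noindent\emph{Step 4: a stability inequality.}
Let $Z=Y-\E Y$ with $\|Y\|_{L^t}\le1$, and put
\[
\delta=1-\E[ZX],\qquad\nu=\max_j|\E[ZU_j]|.
\]
Since $\E[ZX]=\E[YX]$, H\"older's inequality gives $0\le\delta\le2$. Also $\nu\le C$.
We claim that
\begin{equation}\label{stab}
\|Z\|_{L^r}\le\|z\|_{L^r}+C_5\big(\delta^{\vartheta_1}+\nu\big).
\end{equation}
Let $d=Y-y$ and $\bar d=\E d$, so that $Z-z=d-\bar d$ and $|\bar d|\le2$. We have
$\E[Z-z]=0$, $\E[(Z-z)X]=-\delta$ and $|\E[(Z-z)U_j]|\le\nu$. As
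$e,X,U_1,\dots,U_{N-2}$ form a basis,
\begin{equation}\label{cond}
|\E_id-\bar d|\le C(\delta+\nu)\qquad\text{for all }i.
\end{equation}

For $u\ge1$ and $b,v\in\R$, define
\[
B_u(b,v)=|b+v|^u-|b|^u-u\,b^{\langle u-1\rangle}v\ge0,\qquad
\omega_u(v)=v^2(1+|v|)^{u-2}.
\]
Then $B_u(0,v)=|v|^u$. For fixed $b\ne0$, the ratio $B_u(b,v)/\omega_u(v)$ is continuous
for $v\ne0$ and has finite limits at $0$ and $\pm\infty$. When $u>1$, the ratio and
these limits are positive. Therefore, for fixed $b\ne0$,
\[
B_r(b,v)\le C\omega_r(v),\qquad\omega_t(v)\le CB_t(b,v).
\]
Since $\E[Xd]=-\delta$, we have $\E B_t(y,d)=\E|Y|^t-1+t\delta\le t\delta$. It follows
that
\begin{equation}\label{breg}
\E_1|d|^t\le C\delta,\qquad\E_i\,\omega_t(d)\le C\delta\quad(i\ge2).
\end{equation}
Thus $\E_1|d|\le C\delta^{1/t}$. As $\omega_t(v)\ge\frac12\min(v^2,|v|)$, also
$\E_2|d|\le C\delta^{1/2}$. By \eqref{cond},
\begin{equation}\label{dbar}
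|\bar d|\le C\big(\min(\delta^{1/t},\delta^{1/2})+\nu\big).
\end{equation}

Now expand
\[
\E|Z|^r-\E|z|^r=r\,\E\big[z^{\langle r-1\rangle}(d-\bar d)\big]
+\frac1N\sum_{i=1}^N\E_iB_r(z_i,d-\bar d).
\]
The first term is at most $C(\delta+\nu)$ by \eqref{cond}. We bound the terms of the sum
using \eqref{breg}, \eqref{dbar} and Jensen's inequality. Since $\delta$ and $\nu$ are
bounded, higher powers of them are absorbed by lower ones.
\begin{itemize}
\item Suppose $y_i\ne0$ and $z_i\ne0$. The function $\omega_r$ increases with $|v|$ and
satisfies $\omega_r(2v)\le C\omega_r(v)$ and $\omega_r\le\omega_t$. Hence
$B_r(z_i,d-\bar d)\le C(\omega_t(d)+\bar d^{\,2})$, and the term is at most
$C(\delta+\nu)$.

\item In cases (I) and (II) only $i=1$ remains, with $y_1=z_1=0$. As $r\le t$, the term
is $\E_1|d-\bar d|^r\le C(\delta^{r/t}+\nu)$.

\item In case (III), let $i=1$, so that $z_1\ne0$. As $r<2<t$, the term is at most
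$C\E_1(d-\bar d)^2\le C(\delta^{2/t}+\nu)$.

\item In case (III), let $i=2$, so that $z_2=0$. As $\omega_t(v)\ge v^2$ and $r<2$, the
term is $\E_2|d-\bar d|^r\le C(\delta^{r/2}+\nu)$.
\end{itemize}
In all cases $\E|Z|^r\le\E|z|^r+C(\delta^{\vartheta_1}+\nu)$. Since $\E|z|^r>0$, the
concavity of the $r$-th root gives \eqref{stab}.

\medskip\noindent\emph{Step 5: an upper bound on $V^-$.}
We have $\min_{x\in\X}G(x,Z)=1-\delta-\nu+\epsilon\|Z\|_{L^r}$. For $C_5\epsilon\le1$,
inequality \eqref{stab} yields
\[
V^-\le1+\epsilon\|z\|_{L^r}
+\sup_{\delta\ge0}\big(C_5\epsilon\delta^{\vartheta_1}-\delta\big).
\]
The supremum is zero if $\vartheta_1=1$, and it is $O(\epsilon^{1/(1-\vartheta_1)})$
otherwise. As $\vartheta_1>\vartheta_0$, it is $o(\epsilon^{1/(1-\vartheta_0)})$ in both
cases. Comparison with \eqref{upper} shows that $V^-<V^+$ for all sufficiently small
$\epsilon>0$. \qed

\end{document}
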